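# ISLE: Scheduling Ring-All-Reduce Jobs on Full-Duplex Networks Without Capacity Violations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring-all-reduce training job reserves server resources for its workers and link bandwidth for a ring through them. The GADGET scheduler of Yu et al. guarantees a $1/(3\Gamma)$ fraction of the optimal utility in each time-slot, where $\Gamma$ is the largest ring size. However, it may exceed capacities by factors that grow with the cluster. We ask whether a loss linear in $\Gamma$ remains possible when no capacity may be exceeded. We assume that links are full-duplex and that no job reserves more bandwidth than the slowest link offers, and we prove three results. i) On every topology, a randomized polynomial-time algorithm called ISLE (isolate, split off, and link through an expander) violates no capacity and has approximation ratio $\Gamma d\log^{O(1)}n$ in expectation. Here $n$ is the instance size, and each worker uses at most $d$ resource types. ii) The same ratio holds online for concave utilities of cumulative worker-time. iii) Under standard complexity assumptions, the exponent of $\Gamma$ is optimal, some power of $\log n$ is necessary, and no finite ratio is possible with one-way links.

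## I. Introduction

Ring-all-reduce (RAR) is a common way to synchronize the workers of a training job. In a shared cluster, the scheduler chooses which jobs run, how many workers each receives, where the workers go, and how each ring is routed. Yu et al. [1] model one time-slot of this task as a generalized virtual network embedding (G-VNE) problem. Their algorithm rounds a linear program. Its guarantee allows server and link loads to exceed capacity by factors that grow with the numbers of jobs and network elements.

An allocation that oversubscribes memory or reserved bandwidth cannot be deployed as it stands. This raises a question: *Can rings be embedded with no violation at all, while the loss stays linear in the ring size?*

There are three difficulties. *First*, embedding without violation is a disjoint routing problem. In undirected graphs, its flow relaxation has a polynomial gap even for pairs of terminals [5]. *Second*, a ring is useless unless all its hops are routed, so routing a fraction of the hops does not help. *Lastly*, several workers of one job may sit behind a single link. They must then be joined locally without obstructing other jobs.

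We answer the question affirmatively, up to a factor $d\log^{O(1)}n$, for full-duplex networks in which every link can carry any one job. Our main results are as follows.

- We give a violation-free $\Gamma d\log^{O(1)}n$-approximation for G-VNE on such networks (Theorem 12). The utility of each ring size is arbitrary, so fixed-size jobs and sigmoid utilities are covered. An online guarantee follows for concave utilities (Corollary 13).
- The linear dependence on $\Gamma$ comes from a cut inequality (Lemma 6). If each job avoids a minimum cut around all the other jobs, then the workers can be enclosed in private *islands*. All islands can simultaneously send half of their boundary capacity to the rest of the network without entering one another.
- We prove that *all* hops between the islands can then be routed on disjoint arcs (Theorem 11).
- We show that a ratio of $\Gamma^{1-\epsilon}\log^{O(1)}n$ is impossible unless P = NP, and we give two further limits (Theorem 14).

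The power of $\log n$ is large, so these results concern approximability. We make no claim of practical efficiency.

Section II reviews earlier work, Section III states the tools we use, and Section IV defines the problem. Section V gives the algorithm, Section VI gives the lower bounds, and Section VII concludes.

## II. Related Work

GADGET builds on Rost and Schmid [2], who obtain a constant fraction of the optimal profit for cactus requests by exceeding capacities. Even, Rost and Schmid [3] approximate the embedding of service chains when capacities are large compared with demands. MonkeyTree [4] shows that when GPUs are interchangeable, jobs can be placed so that at most two of them leave each rack. We allow arbitrary topologies, heterogeneous servers, and links that one job can fill.

The closest results concern edge-disjoint paths in undirected graphs. An $O(\sqrt n)$-approximation is known without congestion [5]. Chuzhoy [6] obtained a polylogarithmic ratio with congestion 14. She also showed how to route all demands among suitably grouped, well-linked terminals with constant congestion. Chuzhoy and Li [7] obtained a polylogarithmic ratio with congestion 2. These algorithms connect pairs, and their paths may share an edge in the same direction. We know of no published violation-free algorithm for rings on general networks with a ratio comparable to ours.

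Several ideas below are borrowed:

- well-linked decomposition [8];
- embedding an expander with one matching per subgraph [6], [7], [9];
- sampling and discarding for sparse packing constraints [10];
- trimming along a minimum cut [12];
- path selection by random walks and the local lemma [14].

Our islands resemble the isolating cuts of [11]. Lemma 8 serves the same purpose as the deletable-edge argument of [13].

## III. Routing in Well-Linked Graphs: A Primer

**1) Notation.** In an undirected graph $G$, let $\delta(Y)$ be the number of edges leaving a vertex set $Y$, and let $e(X,Y)$ be the number of edges between disjoint sets. A set $T$ is *$\alpha$-well-linked* if
$$\delta(Y)\ge\alpha\min\{|T\cap Y|,|T\setminus Y|\}\quad\text{for all }Y.$$
The digraph $G^{\leftrightarrow}$ has two opposite arcs for each edge. A *trail* is a walk that repeats no arc. A digraph is *balanced* if every vertex has equal in- and out-degree. In that case, exactly half of the arcs crossing a cut go in each direction. A digraph is *immersed* in $G^{\leftrightarrow}$ if its arcs represent arc-disjoint directed paths of $G^{\leftrightarrow}$ with the same ends.

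**2) Known tools.** The following algorithms run in polynomial time. The first two are randomized and succeed with probability at least $0.95$ on sufficiently large inputs.

**Fact 1 (Cut-matching game [15]).** Let $m$ be even. In each of $\gamma=O(\log^2m)$ rounds, an algorithm names a bisection of an $m$-element set and receives an arbitrary perfect matching across it. In the union of the matchings, every set of $a\le m/2$ elements has at least $a/2$ outgoing edges.

**Fact 2 (Path-of-sets systems [16]).** There is a constant $a_0$ with the following property. Given $w,\ell>2$ and a graph of treewidth at least $w(\ell\log|V|)^{a_0}$, one can find disjoint *clusters* $S_1,\dots,S_\ell$ and disjoint $w$-element sets $A_j,B_j\subseteq S_j$ such that:

- any equal-size subsets of $A_j$ and $B_j$ are joined by that many vertex-disjoint paths in $G[S_j]$;
- each $B_j$ with $j<\ell$ is joined to $A_{j+1}$ by $w$ paths, and all these paths are disjoint and internally avoid the clusters.

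One side of any cut contains at least half of $B_j$, so $A_j$ is 1-well-linked in $G[S_j]$. We add the interiors of the paths leaving $B_j$ to $S_j$. There are then $w$ disjoint paths from $A_1$ to $A_\ell$, called *lines*, that traverse the clusters in order and enter each $S_j$ in $A_j$.

**Fact 3 (Confluent flows [17]).** Suppose that some vertices of a digraph can each send one unit of flow to a set of sinks, with at most $c$ units passing through or ending at any vertex. Then one can connect these sources to the sinks by vertex-disjoint in-trees, each containing $O(c\log|V|)$ sources.

**Fact 4 (Mixing [18]).** Let $P$ be a lazy, doubly stochastic Markov chain on $m$ states with conductance $\phi$. It need not be reversible. There is $h=O(\phi^{-2}\log m)$ such that every entry of $P^t$ lies in $[1/(2m),3/(2m)]$ for all $t\ge h$.

## IV. System Model and Problem Formulation

**1) Resources.** The network is an arbitrary graph of servers and switches. Each server has a capacity for each resource type. Each link $e$ has capacity $u_e$ in each direction. A worker of job $i$ has a demand vector with at most $d\ge1$ nonzero entries.

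**2) Rings.** Job $i$ has a bandwidth $b_i>0$ and a set $\mathcal Q_i\subseteq\{1,\dots,\Gamma\}$ of allowed sizes. A ring of size $\kappa\in\mathcal Q_i$ consists of a placement of $\kappa$ workers and a closed directed walk through their servers. Each traversal of a link uses $b_i$ in that direction. As in the G-VNE formulation of [1], any node may forward traffic. We make the *no-bottleneck assumption*
$$\max_i b_i\le\min_e u_e.\tag{1}$$
The simulation parameters of [1] satisfy it.

**3) Objective.** A ring of size $\kappa$ for job $i$ earns $\pi_{i,\kappa}\ge0$. We choose at most one ring per job, subject to all capacities, to maximize total utility. The optimum is OPT. Let $n\ge2$ bound $\Gamma$ and the numbers of nodes, links, jobs and resource types.

If one-worker rings are allowed and utilities are concave, links can be avoided entirely at a loss of $\Gamma$. The problem is substantial when small rings are forbidden or worth little.

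## V. Solution Approach

### A. Basic Idea

We compute a fractional packing of trees and sample it at rate $1/(\Gamma d\log^{O(1)}n)$. This is the only step that loses a factor of $\Gamma$. A minimum cut around the sampled workers divides the network into a private part and a public part. In the private part, each surviving job receives islands with many exits each. In the public part, an immersed expander joins the islands of every job into a ring.

### B. A Fractional Solution in Well-Linked Pieces

By (1), a single ring is feasible whenever its workers fit in one component of the network. Let $\pi_{\max}$ be the best utility of a single ring. Rings worth less than $\pi_{\max}/(2n)$ contribute at most OPT$/2$, and we ignore them.

Group the remaining pairs $(i,\kappa)$ into *classes* within which utilities and bandwidths each vary by at most a factor of two. All bandwidths at most $\max_i b_i/n$ share one bandwidth group. There are $O(\log^2n)$ classes. Fix one, and let $N^*$ be the number of its rings in an optimal allocation.

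**Lemma 5 (Fractional solution).** In polynomial time we can construct a graph $G$ of maximum degree 4 and a family of *candidates* $C$ with weights $x_C\in(0,1]$. Each candidate consists of a job, a placement that fits on its own, and a tree $\tau_C$ in $G$. The tree has at most $\Gamma$ private leaves, called *terminals*, one of which is its *anchor*. The following properties hold.

1. We have $\sum_Cx_C=\Omega(N^*)$. The weights satisfy the job and server constraints, and the trees through any edge have total weight at most 1.
2. The graph is partitioned into *pieces*, with each tree inside one piece. Let $x(Y)$ be the weight of the anchors in $Y$. In a piece of weight $N$,
$$\delta(Y)\ge\alpha x(Y)\quad\text{whenever }x(Y)\le N/2,\tag{2}$$
where $\alpha=\Omega(1/\log^2n)$ and $\alpha\le1$.
3. Arc-disjoint closed trails of $G^{\leftrightarrow}$ through the terminals of candidates give rings that respect all link capacities.

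*Proof.* Let $B$ be the upper bandwidth limit of the class, and put $m_e=\min\{n,\lfloor u_e/B\rfloor\}\ge1$. At most $8m_e$ optimal rings of the class use link $e$. Indeed, $m_e=n$ for the lowest group, and otherwise their number is at most $\min\{n,4u_e/B\}$.

Consider the linear program with one variable for each job, placement in the class, and tree spanning that placement. It maximizes total weight subject to the job and server constraints, with weight at most $m_e$ on link $e$. Its value is at least $N^*/8$.

Dual separation asks, for each $(i,\kappa)$, for a cheapest placement and tree under given prices. The case $\kappa=1$ is trivial. Otherwise, attach to each server one leaf for each worker it could host, up to $\Gamma$, using an edge that costs the worker's price. We need a cheapest tree containing $\kappa$ of these leaves. Giving each leaf sufficiently many zero-cost pendant vertices turns this into $k$-MST, which has a 2-approximation [19]. The ellipsoid method with approximate separation, as in [20], gives a 2-approximate solution with polynomial support.

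Replace link $e$ by $m_e$ parallel edges. Assign its trees greedily to these edges, with weight at most 2 on each, and halve all weights. Attach a private terminal leaf at every server of every candidate.

Next, replace each original node by a grid with one column per incident edge and one row per candidate. Attach the edges at the tops of their columns. A candidate uses its own row and the columns of its own edges. This preserves the edge loads and gives maximum degree 4. Contracting the grids proves property 3, since $m_eB\le u_e$.

Finally, repeatedly run the $O(\log n)$-approximation for weighted sparsest cut [21] on each piece. If it finds a cut whose lighter side satisfies $\delta(Y)<x(Y)/(2\log_2n)$, split the piece and discard the trees crossing the cut. Charge their weight, which is at most $\delta(Y)$, to the anchors in $Y$. A positive charge requires $x(Y)>1$ and at least halves the weight of the charged anchor's piece. Each anchor is therefore charged at most $\log_2n$ times, and at least half of the weight survives. On termination, (2) holds. ∎

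### C. Separating the Sampled Jobs

A job will need exclusive use of the edges near its workers. The next lemma shows that these private regions need not block one another.

**Lemma 6 (Islands).** Let $U\subseteq V(G)$, and let $Q_i,Z_i\subseteq U$ for $i=1,\dots,m$. Suppose that:

- $Q_i\cap Z_i=\emptyset$, and $Q_j\subseteq Z_i$ for $j\ne i$;
- $\delta(Z)\ge\delta(Z_i)$ whenever $Z_i\subseteq Z\subseteq U$.

Then we can find in polynomial time disjoint connected subsets of $U$, called *islands*, such that each island meets exactly one $Q_i$ and each connected subset of a $Q_i$ lies in one island. We can also find mutually edge-disjoint paths to $V\setminus U$, with $\lfloor\delta(I)/2\rfloor$ starting from each island $I$. Each path meets the islands only at its first vertex and leaves $U$ only on its last edge.

*Proof.* Give each vertex the label $L(v)=\{i:v\notin Z_i\}$. The sets $V_i=\{v\in U:L(v)=\{i\}\}$ are disjoint, and $Q_i\subseteq V_i$. Let $I_i$ be an inclusion-minimal minimizer of $\delta$ subject to $Q_i\subseteq I_i\subseteq V_i$. The islands are the components of the graphs $G[I_i]$. By minimality, each component meets $Q_i$.

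Let $Y\subseteq U$ contain each island either entirely or not at all. Let $f(Y)$ count the edges from $Y$ to vertices outside $Y$ that belong to no island. Regard the islands as sources with no incoming arcs. By the max-flow min-cut theorem, it suffices to prove
$$\sum_i\delta(I_i\cap Y)\le2f(Y).\tag{3}$$

Put $Y_i=Y\cap V_i$ and $O_i=I_i\setminus Y$. The set $O_i\cup Y_i$ lies between $Q_i$ and $V_i$, so
$$\delta(O_i\cup Y_i)\ge\delta(I_i)=\delta(O_i)+\delta(I_i\cap Y).$$
Consequently,
$$\sum_i\delta(I_i\cap Y)\le\sum_i\bigl(\delta(Y_i)-2e(Y_i,O_i)\bigr)=\sum_ec_e,\tag{4}$$
where $c_e$ is the contribution of edge $e$ to the middle sum.

Now delete the two smallest elements from the label of every vertex in $Y$, or all elements if there are fewer than two. This enlarges each $Z_i$ within $U$. It therefore cannot decrease
$$\sum_i\delta(Z_i)=\sum_{uv\in E}|L(u)\mathbin{\triangle}L(v)|.$$
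Thus $\sum_e\Delta_e\ge0$, where $\Delta_e$ is the change in the term for $e$.

Deleting the smallest element maps labels at Hamming distance one to labels at distance at most one. Hence it never increases a distance. For an edge $uv$ with $u\in Y$, we obtain the following cases.

| Position of $v$ | Labels | $\Delta_e$ | $c_e$ |
|---|---|---|---|
| in $Y$ | equal, or neither a singleton | $\le0$ | $0$ |
| in $Y$ | different singletons | $-2$ | $2$ |
| in $Y$ | exactly one singleton | $\le-1$ | $1$ |
| in $O_j$ | $L(u)=\{j\}$ | $1$ | $-1$ |
| in $O_j$ | $L(u)$ another singleton | $-1$ | $1$ |
| in $O_j$ | $L(u)$ not a singleton | $\le0$ | $0$ |
| elsewhere | $L(u)$ a singleton | $\le1$ | $1$ |
| elsewhere | $L(u)$ not a singleton | $\le2$ | $0$ |

In the third row, if the other label has $h\ge2$ elements, the distance falls from at least $h-1$ to $h-2$. If it is empty, the distance falls from 1 to 0. In the sixth row, either nothing is deleted or two elements are. Deleting $j$ adds one to the distance, and deleting any other element subtracts one.

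Only the edges counted by $f(Y)$ can have $c_e+\Delta_e>0$, and for them this sum is at most 2. Hence $\sum_ec_e\le2f(Y)$, and (3) follows from (4). ∎

We now arrange the hypotheses of Lemma 6. Let $g=\log^{O(1)}n$ be the group size in Theorem 11 below, which depends only on $n$. Set
$$\sigma=4g,\qquad p=\frac{\alpha}{200\,\sigma\Gamma d}.$$

**1) Seeds.** Within a piece of weight $N$, define
$$\rho(Y)=\delta(Y)+\tfrac\alpha2x(Y),\qquad r(Q)=\min_{Y\supseteq Q}\rho(Y).$$
The function $r$ is monotone, subadditive, and computable by a minimum cut. It is at most 5 on a single vertex.

From each terminal of $C$, grow a connected subset of $\tau_C$ one vertex at a time. Stop when its $r$-value reaches $2\sigma$ or it covers the tree. Call the result a *seed*, and let $Q_C$ be the union of the seeds of $C$. Then $r(Q_C)\le3\sigma\Gamma$.

**2) Sampling.** Sample each candidate independently with probability $px_C$. Let $\mathcal S$ be the sample in a given piece. Call it *light* if $3\sigma\Gamma|\mathcal S|\le\alpha N/8$.

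For a light sample, let $U$ minimize $\rho$ among the sets containing all sampled seeds. Then $x(U)\le N/4$. For $C\in\mathcal S$, let $Z_C$ be an inclusion-minimal minimizer of $\delta$ among the subsets of $U$ that contain the seeds of $\mathcal S\setminus\{C\}$.

We *accept* a sampled candidate $C$ unless one of the following holds.

- (R1) The other sampled candidates, over all pieces, use more than half the capacity of a job or server constraint in which $C$ takes part.
- (R2) We have $|\mathcal S|\ge2$, and $\mathcal S$ is not light.
- (R3) We have $|\mathcal S|\ge2$, the sample is light, and $Q_C$ meets $Z_C$.

**3) The public graph.** For a light sample, delete $U$ from the piece. Keep each edge leaving $U$ as a pendant edge ending in a new leaf, called a *port*.

**Lemma 7 (Sampling).** The accepted candidates satisfy all job and server constraints. Their expected number is at least $\frac p2\sum_Cx_C$. The ports of each public graph are $\frac13$-well-linked.

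*Proof.* Suppose two accepted candidates share a constraint. By (R1) for the second, the first uses at most half its capacity. By (R1) for the first, all the others together use at most half. This proves feasibility.

Condition on $C$ being sampled. It takes part in at most $\Gamma d+1$ constraints, so Markov's inequality bounds the probability of (R1) by $2p(\Gamma d+1)\le0.02$. Event (R2) requires more than $\alpha N/(48\sigma\Gamma)$ other sampled candidates in the piece. Its probability is at most $48\sigma\Gamma p/\alpha\le0.24$.

For (R3), we compare $Z_C$ with a set that depends only on the other sampled candidates. For each light family $\mathcal S'$, fix a set $Z^*(\mathcal S')$ that minimizes $\delta$ among the sets of weight at most $N/2$ containing its seeds. For other families, let $Z^*$ be empty. These sets are used only in the analysis. Comparison with the minimizer of $\rho$, followed by (2), gives
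$$\delta(Z^*)\le3\sigma\Gamma|\mathcal S'|,\qquad x(Z^*)\le\delta(Z^*)/\alpha\le N/8.$$

Let $\mathcal S$ be light, and take $Z^*=Z^*(\mathcal S\setminus\{C\})$. Since $x(Z_C\cup Z^*)\le N/2$, we have $\delta(Z_C\cup Z^*)\ge\delta(Z^*)$. Submodularity gives $\delta(Z_C\cap Z^*)\le\delta(Z_C)$. By minimality, $Z_C\subseteq Z^*$.

A tree that meets $Z^*(\mathcal S')$ either crosses its boundary or has its anchor inside it. Such trees have total weight at most $6\sigma\Gamma|\mathcal S'|/\alpha$. Moreover, $\mathcal S\setminus\{C\}$ is distributed as $\mathcal S$ conditioned on $C\notin\mathcal S$, an event of probability at least $1/2$. The expected number of candidates in the piece that satisfy (R3) is therefore at most
$$2p\sum_Cx_C\Pr[\tau_C\text{ meets }Z^*(\mathcal S)]\le\frac{12\sigma\Gamma p}{\alpha}\,pN\le0.06\,pN.$$
The three losses sum to less than one half.

Finally, let $X$ be a subset of the piece outside $U$ with $x(X)\le N/2$. Let $b$ count the edges from $X$ to vertices outside $X\cup U$. The choice of $U$ and (2) give
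$$e(X,U)\le b+\tfrac\alpha2x(X)\le b+\tfrac12\bigl(b+e(X,U)\bigr).$$
Hence $e(X,U)\le3b$. One side of every cut has weight at most $N/2$, and a port separated from its neighbor contributes its own cut edge. This proves well-linkedness. ∎

### D. Routing Between the Islands

In this subsection, $G$ is a public graph. It has maximum degree 4 and a $\frac13$-well-linked set $T$ of $k$ leaves. We assume that $k$ exceeds a sufficiently large power of $\log n$. Let $\gamma=O(\log^2n)$ bound the number of rounds in Fact 1, and set
$$R=\lceil8\ln|V|\rceil+1,\qquad\ell=\gamma R+1.$$

Fact 2 might place its clusters behind a small cut, far from $T$. We first prevent this.

**Lemma 8 (Reachable clusters).** With probability at least $0.9$, we can find a path-of-sets system of length $\ell$ and width $w=k/\log^{O(1)}n$, together with a path from every port to $A_1$. Each edge and each endpoint is used by at most $c=O(\gamma k/w)$ of these paths.

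*Proof.* Triple every edge. Play the cut-matching game on $T$, omitting one port if $k$ is odd. Start with $H_0$ having no edges. In round $j$, obtain $H_j$ by adding an inclusion-minimal set $E_j$ of edge copies that allows edge-disjoint paths matching the two sides. Well-linkedness ensures that such a set exists. Let $H=H_\gamma$.

The participating ports are $1/(2\gamma)$-well-linked in $H$, and degrees in $H$ are at most 12. If $H$ has treewidth $t$, then removing some $t+1$ vertices leaves at most half of these ports in each component. Either $t=\Omega(k)$, or grouping the components gives a cut with $\Omega(k)$ ports on each side and at most $12(t+1)$ edges. Hence $t=\Omega(k/\gamma)$. Apply Fact 2 to the simple graph underlying $H$.

Call a set *big* if it contains more than half of $A_1$. We claim that every big set $Y$ disjoint from $T$ satisfies
$$\lambda:=\delta_H(Y)\ge\frac{w}{8\gamma+4}.\tag{5}$$

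Consider the flow problem of round $j$ in $H_j$, with unit source and sink capacities. By minimality, each edge of $E_j$ crosses a minimum cut. Minimum cuts are closed under union and intersection. Take a maximal chain of them, and add $\emptyset$ and $V$ at its ends.

Every edge of $E_j$ crosses a member of this chain. Indeed, if a minimum cut $X$ split the difference between consecutive minimum cuts $X'\subset X''$, then $(X\cap X'')\cup X'$ would extend the chain. Also, each member $X$ cuts at most $\lambda$ edges of $H_j[Y]$, since otherwise $X\setminus Y$ would be a cheaper cut.

Suppose (5) fails, so that $\Lambda=(2\gamma+1)\lambda<w/4$. We construct big sets $Y=Y_\gamma\supseteq\dots\supseteq Y_0$ such that all edges of $H[Y_j]$ belong to $H_j$ and
$$\delta_H(Y_j)\le(2(\gamma-j)+1)\lambda.$$
Given $Y_j$, choose consecutive chain members $X'\subset X''$ such that $Y_j\cap X''$ is big and $Y_j\cap X'$ is not. Both intersections have boundary at most $\Lambda$. Since $A_1$ is 1-well-linked, the first misses at most $\Lambda$ vertices of $A_1$, and the second contains at most $\Lambda$. Thus $Y_{j-1}=Y_j\cap(X''\setminus X')$ is big. It contains no edge of $E_j$, and its boundary has grown by at most $2\lambda$.

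The set $Y_0$ has no internal edges and contains more than $w/2$ non-isolated vertices. This contradicts $\delta_H(Y_0)\le\Lambda$ and proves (5).

The required paths exist if $|T\cap X|\le c\,(\delta(X)+|A_1\cap X|)$ for every $X$. If $X$ contains at most half of $T$, this follows from well-linkedness. Otherwise $|T\setminus X|\le3\delta(X)$, and we put $Y=V\setminus(X\cup T)$. If $Y$ is big, then (5) gives $12\delta(X)\ge\delta_H(Y)\ge w/(8\gamma+4)$. If not, then $|A_1\cap X|+3\delta(X)\ge w/2$. Either bound suffices. ∎

These paths may enter and leave a cluster many times. We trim the clusters to avoid this.

**Lemma 9 (Trimming).** We can find induced subgraphs $K_j\subseteq G[S_j]$, called *cores*, with the following properties.

1. At least $w/2$ lines have all their vertices in the cores. We call these lines *live*.
2. The set $A_j\cap K_j$ is $\frac14$-well-linked in $K_j$.
3. Every port can send one unit to $\bigcup_j(A_j\cap K_j)$ along walks that never leave a core after entering it. All edge and endpoint loads are $O(c)$.

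*Proof.* Let $\eta=\lceil2k/w\rceil$. In $G[S_j]$, give each edge capacity $2\eta$, and make each vertex of $A_j$ a sink of capacity $\eta$. Initially there are no sources.

Follow the paths of Lemma 8 one at a time. Stop a path at its first cluster vertex where one more unit of supply can be added while that cluster's flow problem remains feasible. Add that unit.

At the end, fix a feasible flow in each cluster. Let $W_j\subseteq S_j$ consist of the vertices that cannot reach an unsaturated sink in the residual network. Put $K_j=G[S_j\setminus W_j]$. Supplies only increase, so every vertex of $S_j$ at which a path could not stop lies in $W_j$.

All sinks in $W_j$ are saturated, and every edge from $W_j$ to $K_j$ carries $2\eta$ units into $K_j$. Therefore
$$\sum_j\bigl(2e(W_j,K_j)+|W_j\cap A_j|\bigr)\le k/\eta\le w/2.$$
A line meeting $W_j$ uses an edge or a vertex counted in this sum. This proves property 1.

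For $X\subseteq K_j$, flow conservation gives $e(X,W_j)\le\delta_{K_j}(X)+\frac12|X\cap A_j|$. If $|X\cap A_j|\le w/2$, we also have $|X\cap A_j|\le\delta_{K_j}(X)+e(X,W_j)$. These inequalities prove property 2.

For property 3, let each port follow its path until it stops, and then follow the cluster's flow. A unit either reaches $A_j\cap K_j$ as required, or ends in $A_j\cap W_j$ without having entered a core. Paths that never stop end in $A_1\cap W_1$.

Each vertex of $A_j\cap W_j$ now holds at most $c+\eta$ units. There are at most $w/2$ such vertices, so well-linkedness joins them, by edge-disjoint paths inside $W_j$, to distinct edges entering $K_j$. From each such edge, continue along a scaled copy of the flow that crosses it. All loads are $O(c)$. ∎

The next construction uses full-duplex links to let paths cross.

**Lemma 10 (An expander on all ports).** With probability at least $0.85$, we can immerse in $G^{\leftrightarrow}$ a balanced digraph $D$ on a vertex set $J\supseteq T$ such that every $Y\subseteq J$ has at least $\psi\min\{|Y|,|J\setminus Y|\}$ outgoing arcs. Here $\psi=1/\log^{O(1)}n$.

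*Proof.* *Step 1: a forest.* Form a digraph that permits the following moves:

- both directions of every edge within a core or between non-core vertices;
- edges from non-core vertices into cores;
- edges of live lines from $K_{j+1}$ to $K_j$.

The sources are the ports and the live vertices of $A_\ell$. The sinks are the live vertices of $A_1$. By Lemma 9, the ports can reach the sets $A_j\cap K_j$, move within the cores to live lines, and follow those lines to the sinks. Thus all sources can send one unit with vertex load $O(\ell c)$.

Fact 3 gives a forest $F$ of vertex-disjoint in-trees with at most $\beta=O(\ell c\log n)$ sources each. At least $w/(2\beta)$ trees contain a live vertex of $A_\ell$. Choose an even number $m\ge w/(4\beta)$ of them, and call them *long*.

Declare as *junctions* the sources, branching vertices and roots of $F$, and both ends of every arc of $F$ that enters a core. A source-to-root path enters at most $\ell$ cores, so each tree has at most $\beta(2\ell+3)$ junctions. Each long tree has a junction in every $A_j\cap K_j$. Cut $F$ at its junctions into directed paths. Each such path lies within one core or uses no core edge.

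*Step 2: splitting off.* In $K_j^{\leftrightarrow}$, replace each of these paths by a single arc with the same ends. Call the result $M_j$. It is balanced. Since $F$ uses each edge in at most one direction, every edge of $K_j$ retains at least one arc. Hence
$$\operatorname{out}_{M_j}(X)\ge\tfrac12\delta_{K_j}(X)\ge\tfrac18\min\{|A_j\cap X|,\ |(A_j\cap K_j)\setminus X|\}.\tag{6}$$

*Step 3: attaching every tree to a long tree.* In $M_1$, take all roots of $F$ as sources and the roots of the long trees as sinks. Suppose $X$ contains $a$ sources and $b$ sinks. By (6), either $a\le8\operatorname{out}(X)$ or $m-b\le8\operatorname{out}(X)$. Since $a\le w\le4\beta m$, both cases give $a\le32\beta(\operatorname{out}(X)+b)$.

There is therefore a flow with vertex load $O(\beta)$. Fact 3 gives an in-forest $F'$ in $M_1$ with $O(\beta\log n)$ sources per tree. Add its branching vertices to the junctions, and let $J$ be the resulting set.

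*Step 4: matchings.* Play the cut-matching game on the long trees, giving each round $R$ fresh cores from $K_2,\dots,K_\ell$. Suppose $m'$ trees on each side of the current bisection are unmatched. By (6), the next $M_j$ contains at least $m'/8$ arc-disjoint paths matching distinct trees across the bisection, with ends at their junctions in $A_j$. After $R$ cores, the matching is perfect.

*Step 5: completion.* Cut $F'$ and the matching paths at the vertices of $J$ that they visit in the graphs $M_j$. Each resulting part is either an arc created in Step 2 or a path of arcs unused by $F$. The latter parts and the paths of $F$ form an arc-disjoint family with ends in $J$.

The remaining arcs of $G^{\leftrightarrow}$ are balanced outside $J$. They decompose into cycles and paths with ends in $J$. Add these paths to the family. It now represents a balanced digraph $D$.

*Step 6: expansion.* For each long tree, form a *district* from the tree of $F'$ at its root and all trees of $F$ whose roots are sources of that tree. Districts are connected in the underlying graph of $D$. Each arc lies in at most two districts. Each junction can be assigned to a district containing it, with at most $\nu=\log^{O(1)}n$ junctions assigned to each district.

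Consider a cut that splits $b$ districts. Choose the side with fewer whole districts, and let $a$ be their number. This side has at most $\nu(a+b)$ vertices. The split districts give at least $b/2$ crossing arcs. By Fact 1, the matching paths give at least $a/2-\gamma b$. The larger of these bounds is at least $(a+b)/(10\gamma)$. Since $D$ is balanced, we may take $\psi=1/(20\gamma\nu)$. ∎

**Theorem 11 (Routing all hops).** There is $g=\log^{O(1)}n$ with the following property. Let $G$ have $n^{O(1)}$ vertices, maximum degree 4, and a $\frac13$-well-linked set $T$ of leaves. Let $P_1,P_1',P_2,P_2',\dots$ be disjoint $g$-element subsets of $T$. With probability at least $1/2$, a polynomial-time algorithm finds arc-disjoint paths in $G^{\leftrightarrow}$, one from $P_i$ to $P_i'$ for every $i$.

*Proof.* Since $|T|\ge2g$, Lemma 10 applies if $g$ is large enough. Its bound on $\psi$ does not depend on $g$. Add loops to $D$ until every in- and out-degree is 8. The resulting random walk $P$ is lazy and doubly stochastic, with conductance at least $\psi/8$. Take $h\ge\log n$ as in Fact 4.

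Match each $P_i$ arbitrarily to $P_i'$. For every resulting pair $(u,v)$, independently sample a $2h$-step walk from $u$ conditioned on ending at $v$. Its probability of being at $z$ at time $t$ is at most $3P^t(u,z)$ for $t\le h$, and at most $3P^{2h-t}(z,v)$ for $t\ge h$.

The starting vertices are distinct, as are the ending vertices. Hence at most $3(2h+1)$ walks visit $z$ in expectation. By a Chernoff bound, with probability at least $0.95$ every vertex is visited by $O(h)$ walks. Each walk then meets at most $\Delta=O(h^2)$ others.

Choose one of the $g$ walks for each $i$ uniformly at random. Two given intersecting walks with different indices are both chosen with probability $g^{-2}$. This event shares variables with at most $2g\Delta$ other such events. For $g\ge6\Delta$, the algorithmic local lemma [22] finds a choice without intersections in expected polynomial time. Shorten the chosen walks to paths and expand their arcs in $G^{\leftrightarrow}$. ∎

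### E. The Overall Guarantee

**Algorithm 1: ISLE.** Perform the following steps for each class, and return the best allocation.

1. Compute the candidates and pieces of Lemma 5.
2. Grow the seeds, sample the candidates, and apply (R1)–(R3).
3. If an accepted candidate is the only sampled candidate in its piece, use the tour of its tree.
4. In each other piece with accepted candidates, build islands by Lemma 6 and join them by Theorem 11. If this fails, return no ring from the piece.

**Theorem 12 (Approximation ratio of ISLE).** On every full-duplex network satisfying (1), ISLE runs in polynomial time and always respects all server and link capacities. Its expected utility is at least
$$\frac{\mathrm{OPT}}{\Gamma d\log^{O(1)}n}.$$

*Proof.* Consider a piece handled in Step 4. The sets $Q_C,Z_C$ of its accepted candidates satisfy the hypotheses of Lemma 6. Every island contains a whole seed. A candidate with only one island uses the tour of a spanning tree of that island.

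If a candidate has several islands, none of its seeds covers its whole tree. Each of its islands $I$ therefore has $\rho(I)\ge2\sigma$. Since $x(I)\le N/4$, inequality (2) gives $\rho(I)\le\frac32\delta(I)$. Thus $\delta(I)\ge\sigma$, and Lemma 6 supplies at least $2g$ private paths from $I$ to distinct ports. Designate $g$ of them as outgoing and $g$ as incoming.

Order the candidate's islands cyclically. Request a hop from the outgoing ports of each island to the incoming ports of the next. By Lemma 7 and Theorem 11, all hops of all accepted candidates in the piece are routed with probability at least $1/2$.

Extend each hop along the private paths at its ends. Within an island, follow a spanning tree from the entry vertex to the exit vertex, making a round trip through every side branch. This visits all its terminals without repeating an arc. We obtain arc-disjoint closed trails, so Lemmas 5 and 7 give feasibility.

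The expected number of rings is at least $\frac p4\sum_Cx_C=\Omega(pN^*)$. Some class carries $\Omega(\mathrm{OPT}/\log^2n)$ of the optimal utility, and $1/p=\Gamma d\log^{O(1)}n$. ∎

If (1) fails and there are $q$ distinct link capacities, group the jobs by the set of links they can use. Running ISLE separately on each group loses a further factor of at most $q$.

The temporally greedy rule of [1] now gives an online algorithm. Let job $i$ earn $\mu_i(z)$ for total worker-time $z$, where $\mu_i$ is concave, nondecreasing, and zero at zero. Keep the sets $\mathcal Q_i$ fixed, and represent a training budget by making $\mu_i$ constant beyond it.

**Corollary 13 (Competitive ratio).** For these utilities, on full-duplex networks satisfying (1), there is a violation-free online algorithm with competitive ratio $\Gamma d\log^{O(1)}n$ in expectation against an oblivious adversary.

*Proof.* In slot $t$, run ISLE on the jobs that have arrived, with
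$$\pi_{i,\kappa}=\mu_i(z_{i,t-1}+\kappa)-\mu_i(z_{i,t-1}),$$
where $z_{i,t-1}$ is the worker-time received so far. Let $O_t$ be the optimum of this slot's problem. Consider adding an optimal offline schedule to the algorithm's final schedule. By concavity, its allocation in slot $t$ adds at most $O_t$. Hence the offline optimum is at most $\mathrm{ALG}+\sum_tO_t$. Take expectations and apply Theorem 12 in each slot. ∎

## VI. Limits of the Guarantee

**Theorem 14 (Lower bounds).** The following statements hold even when $d=1$ and all bandwidths and link capacities equal 1. Fix $\epsilon>0$.

1. On full-duplex stars, approximation within $\Gamma^{1-\epsilon}\log^{O(1)}n$ is NP-hard.
2. On full-duplex networks with $\Gamma=2$, there is no polynomial-time $(\log n)^{1/4-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\operatorname{polylog}n})$.
3. If links may be one-way, deciding whether $\mathrm{OPT}>0$ is NP-hard, even for one job with two workers.

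*Proof.* We can force a job onto a prescribed set of servers. Give it a private resource type, with room for one worker on each of these servers and none elsewhere. Allow only the corresponding ring size, with utility 1.

For statement 1, take a graph on $m$ vertices. Build a star with one leaf per edge and two private leaves per vertex. Each vertex becomes a job forced onto its private leaves and the leaves of its incident edges. A ring fills the links of all its leaves, so feasible job sets are exactly the independent sets. Here $\Gamma\le m+1$ and $n=O(m^2)$. Independent set is NP-hard to approximate within $m^{1-\epsilon/2}$ [23].

For statement 2, Andrews et al. [24] show, under the stated assumption, that the following two cases are hard to distinguish in an undirected graph. Either all given pairs have edge-disjoint paths, or at most a $(\log n)^{-(1-\epsilon)/4}$ fraction can be routed even with congestion 2. Make each pair a job. Edge-disjoint paths give feasible rings by going out and back. Conversely, feasible rings give paths with undirected congestion at most 2.

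For statement 3, it is NP-complete to decide whether a digraph has a directed cycle through two given vertices [25]. Split every other vertex into an entry and an exit joined by a unit-capacity arc. Force one job onto the two given vertices. This job can be embedded exactly when the cycle exists. ∎

## VII. Conclusion

We studied whether RAR jobs can be scheduled without the capacity violations that GADGET permits. On full-duplex networks under the no-bottleneck assumption, ISLE does so with ratio $\Gamma d\log^{O(1)}n$, and improving the exponent of $\Gamma$ is NP-hard. That lower bound uses fixed-size jobs. It remains open whether jobs with concave utilities and no minimum size admit a violation-free polylogarithmic ratio independent of $\Gamma$.
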